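# Realizing Markov Chains on Hypergraphs with Few Hyperedges

Claude

*Autonomous unpublished manuscript*

## Abstract

Many different hypergraphs with edge-dependent vertex weights have the same random walk. We ask how few hyperedges suffice to realize a given Markov chain exactly. For a uniformly random chain on $n$ states with holding probabilities at least $1/2$, counting parameters gives a lower bound of about $n$, and the obvious construction uses about $n^2/2$. We prove that the answer is $\frac32 n\log_2 n+O(n\log\log n)$. When hyperedges have at most $k=n^\kappa$ vertices, the answer is asymptotically $\max\{1,\frac{3\kappa}{2(1-\kappa)}\}\,n^2/k$. Thus the parameter count is asymptotically correct up to hyperedge size $n^{2/5}$ and fails beyond it. We also show that the lazy walk on every complete graph with polynomially bounded weight ratios can be realized with $O(n\log n)$ hyperedges. With edge-independent vertex weights, almost all of these walks need $(\frac12-o(1))n^2$.

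## 1 Introduction

Random walks are a standard way to turn a hypergraph into a tool for ranking or clustering. In the walk of Zhou et al. [16], the walker picks an incident hyperedge and then a uniformly random vertex of that hyperedge. Agarwal et al. [1] showed that the resulting Laplacian comes from an ordinary graph. Chitra and Raphael [2] studied *edge-dependent vertex weights*, which give each hyperedge its own distribution on its vertices. They showed that such walks can be non-reversible, and that they form a strict hierarchy according to the size of the largest hyperedge.

Later work has examined when these walks reduce to graphs. Hayashi et al. [5] observed that the Laplacian of [2] is the Laplacian of a weighted clique graph. Zhang et al. [15] gave conditions under which a more general walk is a walk on an undirected graph, and Mulas et al. [8] compared hypergraph walks with walks on directed graphs.

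These works do not address the *number* of hyperedges that a walk requires. This number is the width of the hidden layer in the two-step walk from vertices to hyperedges and back. In the applications of [2], it counts papers or matches. An explanation of a chain by $n\log n$ groups differs greatly from one by $n^2/2$ pairs, even when the chain is reversible.

In this paper, we determine this number asymptotically for typical chains and in the worst case, and we find the trade-off between the number of hyperedges and their size. We also show that edge-dependent weights give a large saving for reversible chains, where the comparison with graphs detects no benefit.

We know of no earlier bounds for this problem. Its closest relatives are clique decompositions of graphs [3, 4] and matrix factorizations with a binary factor [6, 11]. In a clique decomposition, each clique carries a single weight. The factorization papers study uniqueness and recovery for matrices of low rank, whereas our matrices typically have full rank.

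Our proofs borrow several classical ideas: Maurey's empirical method [9], randomized rounding [10], Lupanov's grouping of rows by short patterns [7], and Tao and Vu's use of row distances to control singular values [13].

Section 2 gives the definitions. Section 3 contains bounds for individual chains, Section 4 treats typical chains, and Section 5 restricts the hyperedge size. The proofs are in the appendices.

## 2 Hypergraphs, Random Walks, and Realizations

Let $V=\{1,\dots,n\}$. A *hypergraph with edge-dependent vertex weights* $H=(V,E,\omega,\gamma)$ has a weight $\omega(e)>0$ for each hyperedge $e\subseteq V$ and a weight $\gamma_e(v)>0$ for each $v\in e$. Singleton hyperedges are allowed, as in [2]. Put $d(u)=\sum_{e\ni u}\omega(e)$ and $\delta(e)=\sum_{v\in e}\gamma_e(v)$. The random walk on $H$ has transition matrix

$$P(u,v)=\sum_{e\ni u,v}\frac{\omega(e)}{d(u)}\,\frac{\gamma_e(v)}{\delta(e)},$$

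and we say that $H$ *realizes* $P$. The vertex weights are *edge-independent* if $\gamma_e(v)$ depends only on $v$.

**Definition 2.1.** For a transition matrix $P$, let $m_k(P)$ be the least number of hyperedges in a realization of $P$ whose hyperedges have size at most $k$. Let $m(P)=m_n(P)$.

We call $\mu_e(v)=\omega(e)\gamma_e(v)/\delta(e)$ the *mass* of $v$ in $e$. For all $u,v$, including $u=v$,

$$d(u)P(u,v)=\sum_{e\ni u,v}\mu_e(v).\tag{1}$$

Conversely, any positive masses define a hypergraph, through $\gamma_e(v)=\mu_e(v)$ and $\omega(e)=\sum_{v\in e}\mu_e(v)$. Its walk is the row normalization of the matrix on the right of (1).

A chain is *half-lazy* if $P(v,v)\ge 1/2$ for all $v$. Every half-lazy chain with positive entries can be realized by pairs and singletons (Appendix A). For these chains, the only question is therefore how many hyperedges are needed.

Logarithms are natural unless a base is shown. *With high probability* means with probability tending to $1$ as $n\to\infty$.

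## 3 Exact Compression of Random Walks

Our first theorem realizes dense chains with a nearly linear number of hyperedges.

**Theorem 3.1.** *Let $P$ be a half-lazy chain on $n\ge2$ states with positive entries and stationary distribution $\pi$. Put*

$$\Delta_v=\frac{\max_{u\ne v}\pi_uP(u,v)}{\min_{u\ne v}\pi_uP(u,v)}.$$

*Then*

$$m(P)\le \frac n2\log_2(n\log 4n)+\sum_{v\in V}\log_2\Delta_v+8n.$$

The realization is exact, although the entries of $P$ are arbitrary real numbers. Each vertex receives a few hyperedges that record the leading binary digits of its column. A common family of $O(n)$ hyperedges then corrects all the remainders. The saving is in hyperedges, since the number of real parameters remains at least quadratic.

For example, consider the half-lazy walk on a complete graph with edge weights $w_{u,v}$, which holds with probability $1/2$ and otherwise moves in proportion to the weights. Here $\Delta_v$ is the ratio of the largest to the smallest weight at $v$. If these ratios are polynomial in $n$, then $m(P)=O(n\log n)$. This is impossible with edge-independent weights.

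**Theorem 3.2.** *For almost every choice of positive weights on the complete graph, every realization of its half-lazy walk with edge-independent vertex weights has at least $\binom n2-n$ hyperedges.*

Some assumption on the chain is necessary in Theorem 3.1, as the worst case shows.

**Theorem 3.3.** *The walk $P$ on any connected hypergraph satisfies $m(P)\le n^2-n+1$. For every $n\ge8$, there is such a walk with positive entries and*

$$m(P)\ge n^2-n\log_2n-5n.$$

## 4 The Number of Hyperedges for a Typical Chain

For a positive $n\times n$ matrix $X$ with row sums $S_u$, let $P_X$ be the row normalization of

$$M_X=X+\operatorname{diag}(S_1,\dots,S_n).$$

If the entries of $X$ are independent standard exponentials, its normalized rows are independent and uniform on the simplex. Hence $P_X$ is uniformly distributed on the polytope of half-lazy chains.

**Theorem 4.1.** *(a) If $P$ is a uniformly random half-lazy chain on $n$ states, then with high probability*

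$$m(P)=\tfrac32\,n\log_2n+O(n\log\log n).$$

*(b) If the entries of $X$ are independent and uniform on $[1,2]$, then with high probability*

$$m(P_X)=\tfrac12\,n\log_2n+O(n\log\log n).$$

In (b), we have $\frac1{2n}\le\pi_u\le\frac2n$ and $\frac1{4n}\le P_X(u,v)\le\frac1n$ for $u\neq v$, so $\Delta_v\le16$. The constant $\frac12$ in Theorem 3.1 is therefore optimal.

Informally, the constant in (a) arises as follows. Each column of $X$ has entries of order $1/n$. A large hyperedge cannot avoid these small entries for most of its members, so most masses have order at most $1/n^2$. About $n$ such masses can correct a generic error of only $n^{-3/2}$ per entry. The first $\frac32\log_2n$ bits of every entry must then be stored in the vertex sets of the hyperedges, and each vertex set stores $n$ bits.

## 5 Hyperedge Size versus Number of Hyperedges

A hyperedge of size $k$ has $k$ parameters, so almost every chain needs at least $n(n-1)/k$ such hyperedges. Our last theorem determines when this count is correct and what replaces it otherwise.

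**Theorem 5.1.** *Fix $0<\kappa<1$ and let $k=\lfloor n^\kappa\rfloor$. If $P$ is a uniformly random half-lazy chain on $n$ states, then, in probability,*

$$\frac{m_k(P)}{n^2/k}\longrightarrow\begin{cases}1,&\kappa\le 2/5,\\[4pt] \dfrac{3\kappa}{2(1-\kappa)},&\kappa\ge 2/5.\end{cases}$$

The informal argument above now asks for $\frac32\log_2k$ bits per entry, while a vertex set stores about $k\log_2(n/k)$ bits. The theorem says that the true cost is the *maximum* of this information cost and the parameter cost. To attain it, we use the same hyperedges to store digits of one column and to correct errors in other columns.

## 6 Conclusion

We have measured the complexity of a hypergraph random walk by the number of hyperedges needed to realize it. This measure separates edge-dependent from edge-independent weights by a factor of order $n/\log n$, even for reversible chains. It also quantifies the value of large hyperedges for chains that lie at the bottom of the hierarchy of [2].

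Several questions remain. Our constructions use very uneven vertex weights, and we do not know the cost of requiring the weights within each hyperedge to be comparable. It would also be interesting to find the sharp constants when $k$ is bounded or is a fixed fraction of $n$, and to treat the non-lazy walk of [2].

## References

[1] S. Agarwal, K. Branson, and S. Belongie. Higher order learning with graphs. *ICML*, 2006.

[2] U. Chitra and B. J. Raphael. Random walks on hypergraphs with edge-dependent vertex weights. *ICML*, 2019.

[3] P. Erdős, A. W. Goodman, and L. Pósa. The representation of a graph by set intersections. *Canad. J. Math.* 18, 1966.

[4] A. E. Feldmann, D. Issac, and A. Rai. Fixed-parameter tractability of the weighted edge clique partition problem. *IPEC*, 2020.

[5] K. Hayashi, S. G. Aksoy, C. H. Park, and H. Park. Hypergraph random walks, Laplacians, and clustering. arXiv:2006.16377.

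[6] R. Kueng and J. A. Tropp. Binary component decomposition, Part I: The positive-semidefinite case. *SIAM J. Math. Data Sci.* 3, 2021.

[7] O. B. Lupanov. On rectifier and switching-and-rectifier schemes. *Dokl. Akad. Nauk SSSR* 111, 1956.

[8] R. Mulas, C. Kuehn, T. Böhle, and J. Jost. Random walks and Laplacians on hypergraphs: When do they match? arXiv:2106.11663.

[9] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–81.

[10] P. Raghavan and C. D. Thompson. Randomized rounding. *Combinatorica* 7, 1987.

[11] M. Slawski, M. Hein, and P. Lutsik. Matrix factorization with binary components. arXiv:1401.6024.

[12] M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS* 81, 1995.

[13] T. Tao and V. Vu. Random matrices: Universality of ESDs and the circular law. *Ann. Probab.* 38, 2010.

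[14] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.

[15] J. Zhang, F. Li, X. Xiao, T. Xu, Y. Rong, J. Huang, and Y. Bian. Hypergraph convolutional networks via equivalency between hypergraphs and undirected graphs. arXiv:2203.16939.

[16] D. Zhou, J. Huang, and B. Schölkopf. Learning with hypergraphs: Clustering, classification, and embedding. *NIPS*, 2006.

## A Proof of Theorem 3.1

We begin with a definition and three lemmas. A family $\mathcal F$ of sets with masses $\mu_e(v)\ge0$, for $v\in e\in\mathcal F$, *supplies* a matrix $M$ if:

- $M(u,v)=\sum_{e\ni u,v}\mu_e(v)$ for all $u\ne v$;
- for each $v$, the indicator vectors of the sets $e\setminus\{v\}$ with $\mu_e(v)>0$ span $\mathbb R^{V\setminus\{v\}}$.

The *load* of $v$ is $\sum_{e\ni v}\mu_e(v)$. The masses of $v$ affect only column $v$. In our constructions, unspecified masses are zero.

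**Lemma A.1.** *Let $\mathcal F$ supply a positive matrix $M$. Suppose that for each $v$, either the load of $v$ is less than $M(v,v)$, or $\sum_{u\ne v}M(u,v)\le M(v,v)$. Then the row normalization of $M$ has a realization whose hyperedges are members of $\mathcal F$ or singletons.*

*Proof.* Merge repeated sets by adding their masses, and discard sets of size at most one. Replace each zero mass by a small positive number. By the spanning condition, a small change of the positive masses restores the off-diagonal equations. All masses are now positive, and the loads have changed arbitrarily little.

Since all sets have size at least two, the load of $v$ is at most $\sum_{u\neq v}M(u,v)$. Under either hypothesis it is therefore at most $M(v,v)$. If it is smaller, give the difference to the singleton $\{v\}$. The converse of (1) now applies. ∎

If $P$ is half-lazy, then $M(u,v)=\pi_uP(u,v)$ satisfies

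$$\sum_{u\ne v}M(u,v)=\pi_v(1-P(v,v))\le M(v,v).\tag{2}$$

Taking $\mathcal F$ to be all pairs proves the claim about pairs and singletons in Section 2.

**Lemma A.2.** *Let $A$ be an $r\times N$ matrix with $AA^\top\succeq s^2I$, where $s>0$. Let $y\in\mathbb R_{\ge0}^r$ and $h>0$. Then $y=z+A\xi$ for some $z\in h\mathbb Z_{\ge0}^r$ and $\xi\in\mathbb R^N$ with*

$$\|y-z\|_\infty<h,\qquad \|\xi\|_\infty\le \frac hs\sqrt{\log 2N}.$$

*Proof.* Round the coordinates of $y$ independently and without bias to adjacent multiples of $h$, obtaining $z$. Put $\xi=A^\top(AA^\top)^{-1}(y-z)$. The rows of $A^\top(AA^\top)^{-1}$ have norm at most $1/s$. By Hoeffding's inequality, each $|\xi_j|$ exceeds the stated bound with probability at most $2(2N)^{-2}$. A union bound finishes the proof. ∎

**Lemma A.3.** *Let $M$ be positive, and let $\alpha_v$ and $\beta_v$ be the smallest and largest off-diagonal entries of column $v$. Then $M$ is supplied by at most*

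$$\frac n2\log_2(n\log4n)+\sum_v\log_2\frac{\beta_v}{\alpha_v}+7n$$

*sets, with the load of each $v$ at most $5\beta_v$.*

*Proof.* Identify $V$ with a subset of $\mathbb F_2^r$, where $n\le N=2^r<2n$. Take the intersections of $V$ with all affine hyperplanes and with the whole space. There are fewer than $4n$ of these.

Fix $v$. For $x\in\mathbb F_2^r$, the set $f_x=\{u\in V:\langle x,u+v\rangle=0\}$ belongs to this family and contains $v$. Let $A(u,x)=\mathbf 1[u\in f_x]$ for $u\ne v$. Distinct nonzero vectors over $\mathbb F_2$ are linearly independent, so

$$A\mathbf 1=\tfrac N2\mathbf 1,\qquad AA^\top=\tfrac N4\big(I+\mathbf 1\mathbf 1^\top\big).$$

Put $w=2\alpha_v/N$ and $h=\alpha_v/(2\sqrt{N\log2N})$. Apply Lemma A.2 to $y_u=M(u,v)-\alpha_v$ with $s=\sqrt N/2$. This gives

$$M(u,v)=z_u+\big(A(w\mathbf 1+\xi)\big)_u,\qquad \|\xi\|_\infty\le w/2,\qquad 0\le z_u<\beta_v.$$

Give $v$ mass $w+\xi_x>0$ in $f_x$. The spanning condition holds because $A$ has full row rank.

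The integers $z_u/h$ have at most $J=\lceil\log_2(\beta_v/h)\rceil$ binary digits. For $0\le i<J$, add the set consisting of $v$ and all $u$ whose $i$th digit is one. Give $v$ mass $2^ih$ in this set. Column $v$ is now correct, and its load is at most $\frac32wN+2^Jh\le3\alpha_v+2\beta_v$. Finally,

$$J\le\log_2(\beta_v/\alpha_v)+\tfrac12\log_2(n\log4n)+\tfrac52,$$

and summing over $v$ gives the count. ∎

*Proof of Theorem 3.1.* Apply Lemma A.3 to $M(u,v)=\pi_uP(u,v)$. By (2), Lemma A.1 completes the family to a realization using at most $n$ singletons. ∎

## B Proofs of Theorems 3.2 and 3.3

*Proof of Theorem 3.2.* Suppose the vertex weights are $\gamma(v)$, and put $c_e=\omega(e)/\delta(e)$. As in [2],

$$d(u)\gamma(u)P(u,v)=\gamma(u)\gamma(v)\sum_{e\ni u,v}c_e.$$

The right side is symmetric, so $d(u)\gamma(u)$ is proportional to $\pi_u$. For the walk on the complete graph, $\pi_uP(u,v)$ is proportional to $w_{u,v}$ when $u\neq v$. After rescaling $c$, we get $w_{u,v}=\gamma(u)\gamma(v)\sum_{e\ni u,v}c_e$.

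For fixed $E$, this places $w$ in a polynomial image of $\mathbb R^{n+|E|}$. That image is a null set if $n+|E|<\binom n2$, and there are finitely many choices of $E$. ∎

*Proof of Theorem 3.3.* For the upper bound, fix $E$ and $\gamma$ from a realization, and put $\gamma_e(v)=0$ for $v\notin e$. Consider the system

$$\sum_e\omega(e)=1,\qquad \sum_{e\ni u}\omega(e)\left(\frac{\gamma_e(v)}{\delta(e)}-P(u,v)\right)=0\quad(u\ne v).$$

It has a nonnegative solution, and hence one with at most $n^2-n+1$ nonzero coordinates. In that solution, $d(u)>0$ and $P(u,v)>0$ imply $d(v)>0$. By irreducibility all degrees are positive, so the solution realizes $P$.

For the lower bound, let $r=\lceil\log_2n\rceil+2$, and read $v+1$ cyclically. Choose sets $C_v\supseteq\{v,v+1\}$ whose intersections with the last $r$ vertices are distinct. This can be done greedily, since each $v$ has at least $2^{r-2}\ge n$ options. For small $\varepsilon>0$, put $M(v,v)=1$ and $M(v+1,v)=1-\varepsilon^{n+1}$. For all other $u$, put

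$$M(u,v)=\begin{cases}1-\varepsilon^u,&u\in C_v,\\ \varepsilon^u,&u\notin C_v.\end{cases}$$

Let $P$ be the row normalization of $M$. It is realized on all nonempty subsets of $V$ by the masses

$$\mu_e(v)=\prod_{u\in e\setminus\{v\}}M(u,v)\prod_{u\notin e}\big(1-M(u,v)\big).$$

Now take any realization of $P$, and write $d(u)P(u,v)=t_uM(u,v)$. By (1), $\nu_v(e)=\mu_e(v)/t_v$ is a probability distribution on the hyperedges containing $v$, and

$$\nu_v(u\in e)=\frac{t_u}{t_v}M(u,v).$$

In particular $t_{v+1}/t_v\le(1-\varepsilon^{n+1})^{-1}$. Going around the cycle shows that every ratio $t_u/t_v$ is $1+O(\varepsilon^{n+1})$, with constants depending only on $n$.

Hence $\nu_v(u\in e\triangle C_v)$ is $O(\varepsilon^{n+1})$ for $u\in\{v,v+1\}$, and is $\varepsilon^u+O(\varepsilon^{n+1})$ otherwise. When $\varepsilon$ is small, each probability of the second kind exceeds the sum of the probabilities for all larger $u$. So for every $u\notin\{v,v+1\}$, some hyperedge $e$ has $\max(e\triangle C_v)=u$.

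If $u\le n-r$, this hyperedge determines $v$ through its intersection with the last $r$ vertices, and it then determines $u$. There are therefore at least $n(n-r-2)\ge n^2-n\log_2n-5n$ hyperedges. ∎

## C Proof of Theorem 4.1

We first bound the volume of the arrays that can be built mostly from small masses. Let $B_k$ be the number of subsets of $V$ of size at most $k$.

**Lemma C.1.** *Let $mk\le3n^2\log n$ and $n^{-2}\le\lambda\le1$. Let $\mathcal R\subset\mathbb R^{n(n-1)}$ consist of all arrays*

$$X(u,v)=\frac{t_v}{t_u}\sum_{e\ni u,v}a_e(v)\qquad(u\neq v)\tag{3}$$

*for which:*

- *$e$ ranges over some family of at most $m$ sets of size at most $k$;*
- *$t\in[1,n^5]^n$, all $a_e(v)\ge0$, and $\sum_{e\ni v}a_e(v)\le n^2$ for each $v$;*
- *at most $n^2/\log n$ coefficients are designated heavy, and the remaining, light, coefficients have total at most $\lambda n^2$.*

*Then*

$$\operatorname{vol}(\mathcal R)\le\exp\Big(m\log B_k+n^2\log(\lambda\sqrt k)+O(n^2\log\log n)\Big).$$

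*Proof.* Padding with empty sets, there are at most $B_k^m$ choices of the family. Round each $t_v$ up to a multiple $\tilde t_v$ of $n^{-10}$. There are $e^{O(n\log n)}$ choices of $\tilde t$.

The linear map $X\mapsto Y$ given by $Y(u,v)=(\tilde t_u/\tilde t_v)X(u,v)$ preserves volume, because the factors for $(u,v)$ and $(v,u)$ cancel. Moreover,

$$Y(u,v)=\sum_{e\ni u,v}a_e(v)+O(n^{-8}).$$

Round the heavy coefficients down to multiples of $n^{-10}$. This changes each sum by at most $n^{-8}$. Their positions and rounded values can be chosen in $(n^{O(1)})^{n^2/\log n}=e^{O(n^2)}$ ways.

Round the light coefficients independently and without bias to adjacent multiples of $\lambda$. A coefficient $a$ acquires variance at most $\lambda a$ and affects fewer than $k$ entries. The expected squared Euclidean error in the array is therefore at most $k\lambda^2n^2$. The expected total of the rounded coefficients is at most $\lambda n^2$.

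By Markov's inequality, some rounding has error at most $\sqrt{3k}\,\lambda n$ and total at most $3\lambda n^2$. The number of rounded vectors with such a total is at most

$$\binom{mk+3n^2}{3n^2}=e^{O(n^2\log\log n)}.$$

Once all these choices are fixed, $Y$ lies in a fixed ball of radius $2\sqrt k\,\lambda n$ in dimension $n(n-1)$. This ball has volume at most $(C\lambda\sqrt k)^{n(n-1)}$ for an absolute constant $C$. Multiplying by the number of choices proves the lemma. ∎

The next lemma shows that every realization with few hyperedges has this form.

**Lemma C.2.** *Let $mk\le3n^2\log n$.*

*(a) If $X$ has independent standard exponential entries and $k=\lfloor n^\kappa\rfloor$ with $0<\kappa\le1$ fixed, then*

$$\Pr[m_k(P_X)\le m]\le o(1)+\exp\Big(m\log B_k-\tfrac32n^2\log k+O(n^2\log\log n)\Big).$$

*(b) If $X$ has independent entries uniform on $[1,2]$ and $k=n$, the same bound holds with $\frac12$ in place of $\frac32$.*

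*Proof.* In both cases, all entries of $X$ lie in $[n^{-3},3\log n]$ with high probability. Assume this. Given a realization with at most $m$ hyperedges of size at most $k$, put $t_u=d(u)/(2S_u)$ and $a_e(v)=\mu_e(v)/t_v$. Equation (1) gives (3) and

$$\sum_{e\ni v}a_e(v)=X(v,v)+S_v\le n^2.$$

It follows that $t_u/t_v\le n^5$, so we may rescale $t$ to lie in $[1,n^5]^n$. Partition $V$ into at most $8\log n$ *classes* according to $\lfloor\log_2t_v\rfloor$. For distinct $u,v$ in the same class,

$$\sum_{e\ni u,v}a_e(v)\le2X(u,v).\tag{4}$$

(a) Put $\theta=(\log^5n)/k$ and $s=\lceil2(\log n)/\theta\rceil+1$. Call an ordered pair $u\ne v$ *small* if $X(u,v)\le\theta$. With high probability there are at most $2\theta n^2$ small pairs. Also, every $s$-set contains a small pair, except with probability at most $n^se^{-\theta s(s-1)}\le n^{-s}$. These events depend only on $X$, so they apply to all realizations at once.

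Declare $a_e(v)$ light if $e$ contains a vertex $u$ in the class of $v$ such that $(u,v)$ is small. Otherwise declare it heavy. The vertices with heavy coefficients in one hyperedge and one class contain no small pair, so there are fewer than $s$ of them. In total there are at most $8ms\log n=O(n^2/\log^2n)$ heavy coefficients.

Summing (4) over the small pairs within classes shows that the light coefficients have total at most $4\theta^2n^2$. Thus the off-diagonal part of $X$ lies in $\mathcal R$ with $\lambda=4\theta^2$, and $\lambda\sqrt k=4k^{-3/2}\log^{10}n$. The joint density of the entries is at most $1$, so Lemma C.1 gives the claim.

(b) Put $s=n/\log^4n$. Declare $a_e(v)$ light if $e$ contains at least $s$ other vertices of the class of $v$. There are at most $8m(s+1)\log n=O(n^2/\log^2n)$ heavy coefficients.

For fixed $v$, summing (4) over its class shows that its light coefficients have total at most $4n/s$. Apply Lemma C.1 as before, with $\lambda=4(\log^4n)/n$. ∎

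*Proof of Theorem 4.1.* Since $\log B_n=n\log2$ and $\frac32\log_2n<3\log n$, both lower bounds follow from Lemma C.2 with $k=n$.

For the upper bounds, apply Lemma A.3 to $M_X$. With high probability $\beta_v\le3\log n$ and $S_v\ge n/2$ for all $v$. Each load is then less than $M_X(v,v)$, so Lemma A.1 applies.

In (b), $\beta_v/\alpha_v\le2$. In (a), the variables $(n-1)\alpha_v$ are independent standard exponentials, so $\sum_v\log_2(1/\alpha_v)=n\log_2n+O(n)$ with high probability. Substituting into Lemma A.3 gives both upper bounds. ∎

## D Proof of Theorem 5.1

An event holds *with overwhelming probability* if it fails with probability $O(n^{-C})$ for every $C$. We use two concentration inequalities.

- **Talagrand's inequality [12].** Let $F\ge0$ be a convex $L$-Lipschitz function of independent variables in $[-1,1]$. Then $\Pr[|F-(\mathbb EF^2)^{1/2}|\ge Ls]\le Ce^{-cs^2}$, with absolute constants $C,c>0$.
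- **The matrix Chernoff bound [14].** Let $Z$ be a sum of independent positive semidefinite $r\times r$ matrices of norm at most $R$, and let $\mu=\lambda_{\min}(\mathbb EZ)$. Then $\Pr[\lambda_{\min}(Z)\le\mu/2]\le re^{-\mu/(8R)}$.

**Lemma D.1.** *Fix $\varepsilon,\kappa\in(0,1)$, and let $np=n^{\kappa+o(1)}$. Let $A$ have at most $n$ rows, at least $(1+\varepsilon)n$ columns, and independent Bernoulli$(p)$ entries. With overwhelming probability,*

$$AA^\top\succeq\frac{np}{4\log^3n}\,I.$$

*Proof.* Write $A=[A_1\ A_2]$, where $A_1$ has $\lceil(1+\varepsilon/2)n\rceil$ columns, and put $G=A_1A_1^\top$. Let $D_u$ be the distance of row $u$ of $A_1$ from the span of the other rows. This span has codimension at least $\varepsilon n/2$. Conditionally on the other rows, we therefore have $\mathbb ED_u^2\ge p(1-p)\varepsilon n/2$.

By Talagrand's inequality, all $D_u^2\ge\varepsilon np/8$ with overwhelming probability. Fix such an $A_1$. Since $G^{-1}(u,u)=D_u^{-2}$, we have $\operatorname{tr}G^{-1}\le8/(\varepsilon p)$.

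Put $\sigma=np/\log^3n$ and $K=(G+\sigma I)^{-1}$. Let $x_1,\dots,x_q$ be the differences of $q=\lfloor\varepsilon n/5\rfloor$ disjoint pairs of columns of $A_2$. Their entries are independent and centered, with variance $2p(1-p)\in[p,2p]$. Put $\zeta_j=K^{1/2}x_j$. Then

$$\mathbb E\|\zeta_j\|^2\le2p\operatorname{tr}K\le16/\varepsilon,$$

and $\|\zeta_j\|$ is a convex $\sigma^{-1/2}$-Lipschitz function of $x_j$. Hence $\|\zeta_j\|^2\le R:=64/\varepsilon$, except with probability $Ce^{-c\sigma}$.

Let $Z_j=\zeta_j\zeta_j^\top\mathbf 1[\|\zeta_j\|^2\le R]$. Since $\|\zeta_j\|^2\le n/\sigma$ always,

$$\sum_j\mathbb EZ_j\succeq qpK-o(1)I.$$

Let $Z$ be the sum of the $Z_j$ and of $L=\lceil\log^2n\rceil$ copies of $K^{1/2}GK^{1/2}$, a matrix of norm at most $1$. Since $qp\ge L\sigma$ for large $n$, we have $\mathbb EZ\succeq(L-o(1))I$. The matrix Chernoff bound gives $Z\succeq(L/4)I$ with overwhelming probability.

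Conjugating by $K^{-1/2}$ and using $\sum_jx_jx_j^\top\preceq2A_2A_2^\top$, we obtain

$$L\,AA^\top\succeq LG+\sum_jx_jx_j^\top\succeq\frac L4(G+\sigma I)\succeq\frac{L\sigma}4I.\qquad∎$$

*Proof of Theorem 5.1.* Write $P=P_X$, where $X$ has independent standard exponential entries.

**Lower bound.** For fixed $E$, the walk is a smooth function of at most $k|E|$ masses. The polytope of half-lazy chains has dimension $n(n-1)$, so almost surely $m_k(P)\ge n(n-1)/k$.

Moreover, $\log B_k\le k\log(en/k)=(1-\kappa+o(1))k\log n$. Lemma C.2(a) therefore gives, with high probability,

$$m_k(P)\ge\left(\frac{3\kappa}{2(1-\kappa)}-o(1)\right)\frac{n^2}k.$$

**Upper bound.** Fix $\varepsilon\in(0,1)$ and an integer $g\ge1/\varepsilon$. Implied constants may depend on $\kappa$, $\varepsilon$ and $g$. Put

$$b=\Big\lceil\Big(1+\frac1{\log n}\Big)\frac nk\Big\rceil,\qquad p=\frac1b,\qquad N=\lceil(1+\varepsilon)n\rceil,$$

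$$\theta=\frac{\min\{1/k,\ k^{3/2}/n\}}{\log^2n},\qquad h=\frac{\theta}{\sqrt k\log^3n}.$$

Note that $np\sim k$, $np\le k$ and $h\le p$.

Let $q_i=-\log(1-i/b)$ for $0\le i\le b$, with $q_b=\infty$. Each interval $[q_i,q_{i+1})$ has probability $p$ under the exponential law. Put $i_0=\lfloor b(1-\log^{-3}n)\rfloor$ and $T=q_{i_0}=3\log\log n+o(1)$. For $i<i_0$,

$$q_{i+1}-q_i\le\frac1{b-i-1}\le p\log^3n.$$

In column $v$, call a row $u\ne v$ *low* if $X(u,v)<\theta$, *high* if $X(u,v)\ge T$, and *ordinary* otherwise. Let $L_v$ be the set of low rows, and let $R_v=V\setminus(L_v\cup\{v\})$. With high probability, all entries of $X$ are at most $3\log n$, and for every $v$:

- $S_v\ge n/2$;
- $|L_v|\le2n/(k\log^2n)$;
- column $v$ has at most $2n/\log^3n$ high rows.

We now construct a family that supplies $M_X$.

**Step 1: Partitions.** For $u,j\in V$, give $(u,j)$ the label $c(u,j)=i$ if $X(u,j)\in[q_i,q_{i+1})$. For $n<j\le N$, draw new independent uniform labels $c(u,j)$. All labels are independent and uniform on $\{0,\dots,b-1\}$. Take the sets

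$$e_{j,i}=\{u:c(u,j)=i\}\cup(\{j\}\cap V).$$

There are $Nb=(1+\varepsilon+o(1))n^2/k$ of them. By Chernoff's bound, all have size at most $k$ with overwhelming probability.

For $i<i_0$, give $v$ mass $\max\{q_i-\theta,0\}$ in $e_{v,i}$. In column $v$, this contributes nothing to low or high rows. For an ordinary row with label $i$, the amount still to be supplied lies in

$$[\theta,\ \theta+q_{i+1}-q_i].\tag{5}$$

**Step 2: Reusing the partitions for correction.** Fix $v$. For each $j\ne v$, the set $f_j=e_{j,c(v,j)}$ contains $v$. Let $\mathcal J_v$ consist of those $j\neq v$ for which $f_j$ avoids $L_v$. Let $A_v$ be the incidence matrix of these sets on the rows $R_v$.

Given column $v$ of $X$, the indices $j\notin L_v\cup\{v\}$ are excluded from $\mathcal J_v$ independently, each with probability at most $p|L_v|=o(1)$. Hence $|\mathcal J_v|\ge(1+\varepsilon/2)n$ with overwhelming probability.

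Condition also on all labels of the rows in $L_v\cup\{v\}$. This determines $\mathcal J_v$. The variables $\mathbf 1[c(u,j)=c(v,j)]$, for $u\in R_v$ and $j\in\mathcal J_v$, remain independent Bernoulli$(p)$. The matrix $A_v$ differs from them only in positions with $u=j$, which is a perturbation of operator norm at most $1$.

Lemma D.1 and Chernoff's bound now give, with overwhelming probability,

$$A_vA_v^\top\succeq\frac k{\log^4n}I,\qquad \big|(A_v\mathbf 1)_u-p|\mathcal J_v|\big|\le\sqrt k\log n\quad(u\in R_v).$$

By a union bound, we may assume this for every $v$.

Put $w_v=\theta/(p|\mathcal J_v|+\sqrt k\log n)$. Then $\theta/(3k)\le w_v\le2\theta/k$, and

$$0\le\theta-w_v(A_v\mathbf 1)_u\le\frac{4\theta\log n}{\sqrt k}\le p.\tag{6}$$

For $u\in R_v$, let $y_u$ be the amount remaining after Step 1, minus $w_v(A_v\mathbf 1)_u$. By (5), (6) and $T>\theta$, we have $y\ge0$. Lemma A.2 gives $y=z(\cdot,v)+A_v\xi$, where

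$$\|\xi\|_\infty\le\frac{\theta\sqrt{\log2N}}{k\log n}\le\frac{w_v}2.$$

Give $v$ mass $w_v+\xi_j>0$ in $f_j$ for each $j\in\mathcal J_v$. This step adds no sets.

It remains to supply $X(u,v)$ to the low rows and $z(u,v)\in h\mathbb Z_{\ge0}$ to the other rows. An ordinary row with label $i$ has $z(u,v)\le q_{i+1}-q_i+2p$. Each label occurs at most $k$ times in column $v$, so

$$\max_{u\text{ ordinary}}z(u,v)<2p\log^3n,\qquad\sum_{u\text{ ordinary}}z(u,v)\le k(T+2).\tag{7}$$

For ordinary rows, $z(u,v)/h$ thus has at most $J$ binary digits, where

$$J=\Big\lceil\log_2\frac{2p\log^3n}h\Big\rceil=\max\Big\{\frac{5\kappa}2-1,\,0\Big\}\log_2n+O(\log\log n).$$

For high rows, $|z(u,v)-X(u,v)|\le1$.

**Step 3: Sharing digits between columns.** Call a $g$-set $\Gamma\subseteq V$ a *group* if $X(u,v)\ge3T$ for all distinct $u,v\in\Gamma$. We claim that, with high probability, disjoint groups cover all but at most $n/\log^2n$ vertices.

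Indeed, a greedy choice finds, in any set of size $\lceil n/\log^2n\rceil$, a collection of $n^{2-o(1)}$ subsets of size $g$ that pairwise share at most one vertex. These subsets are groups independently, each with probability $e^{-3Tg(g-1)}=n^{-o(1)}$. The probability that none is a group is at most $\exp(-n^{2-o(1)})$. A union bound over at most $2^n$ sets shows that any maximal disjoint family of groups has the claimed property. Fix such a family.

For each group $\Gamma$ in the family and each row $u\notin\Gamma$, list the $gJ$ digits of the integers $z(u,v)/h$ for $v\in\Gamma$. Use zeros for the columns in which $u$ is not ordinary. Divide the $gJ$ positions into $\lceil gJ/\ell\rceil=O(1)$ blocks of length at most

$$\ell=\lfloor\log_2(b/\log^4n)\rfloor=(1-\kappa+o(1))\log_2n.$$

For each block, do the following:

1. Sort the rows outside $\Gamma$ by their pattern on the block.
2. Cut the rows with each pattern into *full* pieces of size $k-g$ and at most one smaller piece.
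3. For each piece, add its union with $\Gamma$ to the family. Give each $v\in\Gamma$ mass $h\sum_i2^i$ in this set, where $i$ runs over the digit positions of $v$ in the block at which the pattern is one.

These sets supply exactly $z(u,v)$ to every ordinary row of every column $v\in\Gamma$. They supply nothing to the other rows outside $\Gamma$. Each block uses at most $n/(k-g)+2^\ell=(1+o(1))n/k$ sets. Over all groups, the number of sets is at most

$$\Big(\frac J\ell+\frac1g+o(1)\Big)\frac{n^2}k.$$

We must also check the entries $(u,v)$ with distinct $u,v\in\Gamma$. Such an entry receives the total mass given to $v$ in this step. By (7), the full pieces carry at most $k(T+2)/(k-g)$ of this mass, and the smaller pieces carry $O(2^\ell p\log^3n)=o(1)$. The total is at most $2T$ for large $n$.

Since $z(u,v)\ge3T-1$, this does not exceed the amount required. We supply the difference with the pair $\{u,v\}$, using at most $gn$ pairs in all.

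**Step 4: The remaining entries.** Supply each low entry $X(u,v)$ with the pair $\{u,v\}$. This uses $O(n^2/(k\log^2n))$ sets.

For $v$ in a chosen group, only the high rows outside that group remain. For any other $v$, all of $R_v$ remains. In both cases the integers $z(u,v)/h$ have $O(\log n)$ digits. For each position $i$, cut the remaining rows whose $i$th digit is one into as few pieces of size at most $k-1$ as possible. Add $v$ to each piece, with mass $2^ih$. The number of sets used is

$$O(\log n)\left[n\Big(1+\frac n{k\log^3n}\Big)+\frac n{\log^2n}\cdot\frac nk\right]=o\Big(\frac{n^2}k\Big).$$

**Completing the realization.** All off-diagonal entries of $M_X$ are now supplied exactly, by sets of size at most $k$. The spanning condition holds because each $A_v$ has full row rank and each low row has its own pair with positive mass.

Step 1 contributes at most $bT$ to the load of $v$, and Step 2 contributes $O(n\theta/k)$. Step 3 contributes $O(\log n)$, and Step 4 contributes $O(n\theta+(n/k)\log n)$. The load is therefore $o(n)$, which is less than $M_X(v,v)$.

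By Lemma A.1, with high probability,

$$m_k(P)\le\left(1+2\varepsilon+\frac{\max\{5\kappa/2-1,\,0\}}{1-\kappa}+o(1)\right)\frac{n^2}k.$$

Since $1+\frac{5\kappa/2-1}{1-\kappa}=\frac{3\kappa}{2(1-\kappa)}$ and $\varepsilon$ was arbitrary, this matches the lower bound. ∎
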